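# INTEGER PROGRAMMING UNDER UNCERTAINTY: HOW FAR THE SOLUTION SET IS FROM A POLYHEDRON

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wets proved that a multi-stage linear program with independent random right-hand sides has a polyhedral solution set, whatever the sets of outcomes. We determine how much of this survives when variables must be integers. Suppose that the program is feasible, that stage $t$ has $n_t$ variables, and that the matrices have integer entries bounded by $\Delta$. The solution set then fills the polyhedron up to a period and a boundary layer, neither of which depends on the outcomes. For fixed $n_1,\dots,n_m$, the greatest possible distance from a point of the polyhedron to the solution set is $\exp\Theta(\Delta^{E})$, where $E=n_2(n_3+1)\cdots(n_m+1)$. If all variables before the last stage are integers, boundedly many outcomes determine the solution set, and for $m\ge3$ we find the exact exponent for their number too. Both quantities can be triply exponential in $m$ even with fixed matrices and independent stages of bounded size.

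## 1. Introduction.

Our problems have $m\ge2$ stages. The outcomes form a rooted tree with at most $m$ levels, in which a node may have infinitely many children. A node $\nu$ of level $t$ imposes finitely many constraints

$$T_\nu(x^1,\dots,x^{t-1})+W_\nu x^t\le\xi_\nu,\qquad x^t\in X^t. \tag{1}$$

Here $X^t$ is a product of $n_t\ge1$ factors, each equal to $\mathbb Z$ or $\mathbb R$. The matrices have integer entries of absolute value at most $\Delta$, a positive integer, and $\xi_\nu$ is any real vector.

At the root one chooses $x^1$. Chance then moves to a child, where one chooses $x^2$, and so on. A *feasible policy* assigns a decision to every node so that all constraints hold. The *solution set* $K$ consists of the first decisions of feasible policies. The solution set of the *relaxation*, in which all variables are continuous, is denoted by $P$. The objective function plays no part.

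In the *staircase model*, stage $t$ reads $T_tx^{t-1}+W_tx^t\le\xi^t$. The matrices are fixed, and $\xi^t$ ranges over a set $\Xi_t$ independently of the past. This is the multi-stage problem of Wets [15] in inequality form, and his theorem is that $P$ is a polyhedron for every choice of the $\Xi_t$. We do not replace $\Xi_t$ by its convex hull, since that may change $K$.

Put $N=n_1+\dots+n_m$ and $d=\max_{t\ge2}n_t$. For $2\le t\le m$ put

$$E_t=n_t\prod_{s>t}(n_s+1),\qquad \Lambda_t=((d+1)\Delta)^{E_t}.$$

Constants in $O(\cdot)$ are absolute. For programs with $K\neq\emptyset$ we prove the following.

(a) There are integers $B,R\le\exp O(N^3\Lambda_2)$, independent of the tree and the right-hand sides, with this property: on each coset of $B\mathbb Z^{n_1}$, the set $K$ agrees with a finite union of polyhedra obtained by tightening inequalities of $P$ by at most $R$. Every point of $P$ is within $\exp O(N^3\Lambda_2)$ of $K$.

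(b) If $m\ge3$ and $x^1,\dots,x^{m-1}$ are integral, then $\exp O(8^dN^5\Lambda_3)$ children of each node suffice to determine $K$.

(c) The exponents $E_2$ and $E_3$ of $\Delta$ in (a) and (b) are exact, for all $n_1,\dots,n_m$.

(d) There are staircase programs with $2j+5$ stages, at most 20 integer variables per stage and $\Delta=2$, for which $P=[0,Q-1]$ with $Q\ge2^{2^{2^j}-1}$. By changing $\Xi_2$ alone, $K$ can be made any proper subset of the integers in $P$.

The closest earlier work concerns pure integer programs on finite trees. Hemmecke and Schultz [10] and Aschenbrenner and Hemmecke [1] showed that their Graver elements are bounded independently of the number of outcomes. Klein [12] and Cslovjecsek et al. [4] gave explicit bounds, towers of exponentials, for Graver elements and for the distance between fractional and integral policies. The best general bound we know is that of Klein and Reuter [13],

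$$2^{(N\Delta)^{O(N^{3m+1})}}.$$

Corollary 2 replaces the exponent $O(N^{3m+1})$ by the exact value $E_2$. With one variable per stage, this lowers it from $m^{O(m)}$ to $2^{m-2}$. Our distance bound also allows continuous variables; mixed two-stage problems were studied in [2].

Lower bounds for Graver elements appear in [12] and, triply exponential, in [11]. The examples of §4.1 use the same devices as those papers, positional notation and least common multiples. What is new is that the upper bounds meet them. For two stages and integer recourse, polyhedral descriptions on residue classes are due to Cslovjecsek et al. [5]; see also [6]. We know of no earlier multi-stage form of (b), (d) or the description in (a).

Section 2 proves (a), §3 proves (b), and §4 contains the lower bounds.

## 2. The solution set.

We follow the backward recursion of [15]. For a node $\nu$ of level $t$, let $C_\nu$ be the set of real vectors $(x^1,\dots,x^t)$ satisfying the inequalities in (1). Define

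$$P_\nu=C_\nu\cap\bigcap_\mu\pi P_\mu,\qquad K_\nu=(X^1\times\dots\times X^t)\cap C_\nu\cap\bigcap_\mu\pi K_\mu, \tag{2}$$

where $\mu$ runs over the children of $\nu$ and $\pi$ deletes $x^{t+1}$. At the root these sets are $P$ and $K$. We look for a relation between $K_\nu$ and $P_\nu$ that survives projection and is unaffected by intersection.

### 2.1. Definitions and notation.

All norms and distances refer to the maximum norm. For a positive integer $A$, let $\mathcal N_A$ be the set of integer vectors of norm at most $A$, and let $\ell(A)=\operatorname{lcm}(1,\dots,A)$. We use the estimates $2^{A-1}\le\ell(A)\le3^A$ of [7] and [9].

An *$A$-polyhedron* is a set defined by finitely many inequalities $wx\le\alpha$ with $w\in\mathcal N_A$ and $\alpha$ real. For a nonempty polyhedron $P$, put

$$\alpha_w=\sup_{p\in P}wp,\qquad s_w(x)=\alpha_w-wx.$$

The *slack* $s_w(x)$ may be $+\infty$.

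LEMMA 1. *Any intersection of $A$-polyhedra is an $A$-polyhedron. Deleting $j$ coordinates maps an $A$-polyhedron onto a $(j+1)!A^{j+1}$-polyhedron.*

*Proof.* For the first statement, take the infimum of the right-hand sides for each $w$, as in [15].

The projection of $\{(x,y):Ux+Vy\le\alpha\}$ is given by $\lambda Ux\le\lambda\alpha$, where $\lambda$ runs over the extreme rays of $\{\lambda\ge0:\lambda V=0\}$. Such a ray is supported on a minimal dependent set of $i+1\le j+1$ rows of $V$. Choose $i$ columns that are independent on these rows, and scale $\lambda$ so that its entries are the corresponding signed minors. Each entry of $\lambda U$ is then, up to sign, a minor of $(U,V)$ of order $i+1$. ∎

DEFINITION. Let $A,B,R$ be positive integers, let $P\subset\mathbb R^n$ be an $A$-polyhedron, and let $K\subset P$. A vector $u\in B\mathbb Z^n$ is *admissible* at $x\in P$ if every $w\in\mathcal N_A$ satisfies

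$$wu\le0\quad\text{or}\quad s_w(x+u)\ge R. \tag{3}$$

The pair $(K,P)$ has *type* $(A,B,R)$ if $x+u\in K$ whenever $x\in K$ and $u$ is admissible at $x$.

Thus one may move by whole periods, provided that one stays well clear of every constraint that one approaches. Condition (3) implies $x+u\in P$. A type remains valid if $A$ or $R$ is increased, or if $B$ is replaced by a multiple.

### 2.2. Induced constraints.

LEMMA 2. *If $C$ is a $\Delta$-polyhedron and $X$ is a product of copies of $\mathbb Z$ and $\mathbb R$, then $(X\cap C,C)$ has type $(\Delta,1,1)$. If all pairs of an arbitrary family $(K_i,P_i)$ have type $(A,B,R)$, so does $(\bigcap K_i,\bigcap P_i)$.*

*Proof.* The first statement holds because $X+\mathbb Z^n=X$. For the second, slacks relative to $P_i$ are at least as large as slacks relative to the intersection. A vector admissible for the intersection is therefore admissible for each $P_i$. ∎

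LEMMA 3. *If $(K,P)$ has type $(A',B,R)$ in $\mathbb R^n$ and $P$ is an $A$-polyhedron, then $(K,P)$ has type $(A,B,n!A^nR)$.*

*Proof.* Let $u$ be admissible at $x\in K$ for the second triple. We verify (3) for every integer vector $v$, and may assume that $vu>0$ and $\alpha_v<\infty$.

A basic optimal dual solution gives $v=\sum\lambda_iw_i$ and $\alpha_v=\sum\lambda_i\alpha_{w_i}$, with $\lambda_i>0$ and linearly independent $w_i\in\mathcal N_A$. By Cramer's rule, $\lambda_i\ge1/(n!A^n)$. Some $i$ has $w_iu>0$, and hence $s_{w_i}(x+u)\ge n!A^nR$. The other slacks at $x+u$ are nonnegative. Therefore $s_v(x+u)=\sum\lambda_is_{w_i}(x+u)\ge R$. ∎

The next proposition is an integer form of Fourier–Motzkin elimination, in the tradition of [16]. Its last step, that a long interval contains a lattice point, is the idea behind Pugh's dark shadow [14].

PROPOSITION 1. *Let $(K,P)$ have type $(A,B,R)$, and let $\pi$ delete the last coordinate. Then $(\pi K,\pi P)$ has type $(2A^2,\ B\ell(A),\ 2AR+A^2B)$.*

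*Proof.* By Lemma 1, $\pi P$ is a $2A^2$-polyhedron. Let $(x,y)\in K$, and let $u$ be admissible at $x$ for the new triple. It suffices to find $k\in B\mathbb Z$ such that $(u,k)$ is admissible at $(x,y)$ for the old one.

Only vectors $w=(a,c)\in\mathcal N_A$ with $\alpha_w<\infty$ matter. For these, (3) reads

$$au+ck\le\gamma_w,\qquad\text{where }\gamma_w=\max\{0,\ s_w(x,y)-R\}.$$

If $c=0$, this follows from the admissibility of $u$. The other vectors give finitely many upper and lower bounds on $k$. If one kind is absent, we are done. Otherwise let $w=(a,c)$ give the least upper bound and $\bar w=(\bar a,-\bar c)$ the greatest lower bound, with $c,\bar c>0$. We need a multiple of $B$ in $[L,U]$, where

$$L=\frac{\bar au-\gamma_{\bar w}}{\bar c},\qquad U=\frac{\gamma_w-au}{c}.$$

Put $v=\bar ca+c\bar a\in\mathcal N_{2A^2}$.

If $vu\le0$, take $k=-au/c$. This is a multiple of $B$, because $c$ divides $\ell(A)$. Moreover $L\le\bar au/\bar c\le k\le U$.

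If $vu>0$, then $s_v(x+u)\ge2AR+A^2B$. Since $\alpha_v\le\bar c\alpha_w+c\alpha_{\bar w}$,

$$c\bar c\,(U-L)\ \ge\ \bar cs_w(x,y)+cs_{\bar w}(x,y)-2AR-vu\ \ge\ s_v(x+u)-2AR\ \ge\ A^2B.$$

So $U-L\ge B$, and the interval again contains a multiple of $B$. ∎

### 2.3. The form of the solution set.

THEOREM 1. *For each $t=2,\dots,m$ there are integers*

$$A\le\Lambda_t^2,\qquad B,R\le\exp O(N^3\Lambda_t),$$

*depending only on $t,\Delta,n_1,\dots,n_m$, such that $(K_\nu,P_\nu)$ has type $(A,B,R)$ for every node of level at least $t-1$. The case $t=2$ applies to $(K,P)$.*

*Proof.* Put $A_m=\Delta$ and $A_{s-1}=(n_s+1)!A_s^{n_s+1}$. We show by backward induction that the pairs of level $s$ have a common type $(A_s,B_s,R_s)$. For $s=m$ this is Lemma 2.

Given a pair of level $s$, delete the coordinates of $x^s$ one at a time. At the $j$th deletion apply Proposition 1. Then use Lemmas 1 and 3 to reset the first parameter to $(j+1)!A_s^{j+1}$. After $n_s$ deletions it equals $A_{s-1}$. By Lemma 2, the intersections in (2) preserve the resulting type.

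It remains to estimate the parameters. Let $\kappa=d+1$. Since $(n_s+1)!\le\kappa^{n_s}$, we have $\kappa A_{s-1}\le(\kappa A_s)^{n_s+1}$. Iterating this gives

$$n_s!A_s^{n_s}\le(\kappa A_s)^{n_s}\le\Lambda_s,\qquad A_{s-1}\le\Lambda_s^2.$$

Also $\Lambda_s\le\Lambda_t$ for $s\ge t$. Thus, on the way to level $t-1$, Proposition 1 is used only with $A\le\Lambda_t$, and Lemma 3 only with $A\le\Lambda_t^2$. Each deletion multiplies $\max(B,R)$ by at most

$$\max\{3^{\Lambda_t},\ 3\,N!\,\Lambda_t^{2N+2}\}\le\exp O(N^2\Lambda_t),$$

and there are fewer than $N$ deletions. The type obtained at level $t-1$ is also valid at the deeper levels. ∎

COROLLARY 1. *Let $(A,B,R)$ be the type of $(K,P)$ given by Theorem 1, and let $\Gamma$ be a coset of $B\mathbb Z^{n_1}$. Then $K\cap\Gamma$ is a finite union of sets*

$$\{x\in\Gamma:\ wx\le\alpha_w-r_w\ \text{ for all }w\in\mathcal N_A\},\qquad0\le r_w\le R.$$

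*Proof.* For $\hat x\in K\cap\Gamma$, take $r_w=\min\{s_w(\hat x),R\}$. The displayed set contains $\hat x$, and it lies in $K$ by (3). Slacks on $\Gamma$ differ by integers, so only finitely many vectors $r$ occur. ∎

### 2.4. The distance to the polyhedron.

THEOREM 2. *If $K\ne\emptyset$, every $z\in P$ is within $\exp O(N^3\Lambda_2)$ of $K$.*

*Proof.* We adapt the argument of [3]. Let $n=n_1$, let $(A,B,R)$ be as in Corollary 1, and fix $x\in K$. Consider the cone of vectors $g$ such that $wg\ge0$ for every $w\in\mathcal N_A$ with $w(z-x)\ge0$. It is pointed, and it is generated by integer vectors of norm at most $n!A^n$. Write $z-x=\sum\lambda_jg_j$, with at most $n$ such generators and $\lambda_j\ge0$.

Let $\mu_j$ be the largest multiple of $B$ not exceeding $\max\{0,\lambda_j-R\}$, and put $u=\sum\mu_jg_j$. Suppose that $w\in\mathcal N_A$ and $wu>0$. Then some $j$ has $\mu_j>0$ and $wg_j\ge1$. This forces $w(z-x)>0$, so $wg_i\ge0$ for all $i$. Hence

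$$s_w(x+u)\ge w(z-x-u)\ge\lambda_j-\mu_j\ge R.$$

So $u$ is admissible and $x+u\in K$. Finally, $\|z-x-u\|\le n(B+R)\,n!A^n$. ∎

Suppose that the tree is finite, the constraints are homogeneous equations and all variables are integers. A *Graver element* is then a nonzero feasible policy $g$ such that no other nonzero feasible policy lies coordinatewise between $0$ and $g$.

COROLLARY 2. *There is a number $H\le\exp O(N^3\Lambda_2)$ with the following property. Let the tree be finite, let $\hat x$ be a feasible policy, and let $z$ be a feasible policy of the relaxation. Then some feasible policy lies coordinatewise between $z$ and $\hat x$ and is within $H$ of $z$ at every node. Every Graver element has norm at most $2H$.*

*Proof.* Add a continuous first-stage variable $\rho$. At every node require that $x_\nu$ lie between $z_\nu$ and $\hat x_\nu$, and that $\|x_\nu-z_\nu\|\le\rho$. This increases $N$ by one and leaves $\Lambda_2$ unchanged. The new program is feasible for large $\rho$, and its relaxation is feasible with $\rho=0$. Theorem 2 gives a solution with $\rho\le H$.

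For a Graver element take $\hat x=g$ and $z=g/2$. The policy obtained must be $g$ itself. ∎

## 3. The number of outcomes.

In a linear program, only the infimum of the right-hand sides matters for each $w$. With integer variables, further outcomes are needed to exclude residue classes and points near the boundary. Counting these with Theorem 1 would give the exponent $E_2$. To reach $E_3$, we avoid least common multiples in the last round of deletions by letting the period depend on the point.

DEFINITION. Let $P\subset\mathbb R^n$ be an $A$-polyhedron and let $K\subset P$. The pair has *local type* $(A,B,R)$ if, for every $z\in P$ and $\rho\ge1$, there is an integer $b$ with $1\le b\le B$ and the following property. Whenever $\|x-z\|\le\rho$, $u\in b\mathbb Z^n$, and

$$wu=0\quad\text{for all }w\in\mathcal N_A\text{ with }s_w(z)<R\rho, \tag{4}$$

the relation $x+u\in K$ implies $x\in K$. We call $b$ a *period at* $(z,\rho)$.

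LEMMA 4. *A pair of type $(A,B,R)$ in $\mathbb R^n$ has local type $(A,B,R+nA)$.*

*Proof.* Take $b=B$. Each $w\in\mathcal N_A$ has either $wu=0$ or $s_w(x)\ge s_w(z)-nA\rho\ge R$. So $-u$ is admissible at $x+u$. ∎

PROPOSITION 2. *Let $(K,P)$ have local type $(A,B,R)$ in $\mathbb R^{n+1}$, and let $\pi$ delete the last coordinate. Then $(\pi K,\pi P)$ has local type $(2A^2,AB,R')$, where $R'=2A^2R(2RB+nA)$.*

*Proof.* Fix $z\in\pi P$ and $\rho\ge1$. Put $\sigma=RB\rho$, and let $J$ be the interval $\{y:(z,y)\in P\}$. In each of two cases we first choose $b$. We then take $x,u$ as in the definition, for the new triple, together with a point $(x+u,y)\in K$, and we find $k$ with $(x,y-k)\in K$.

*Case 1: $J$ contains an interval $[y_0-\sigma,y_0+\sigma]$.* Put $\tilde z=(z,y_0)$, and let $b$ be a period at $(\tilde z,B\rho)$. Choose $k\in b\mathbb Z$ with $|y-k-y_0|\le B$. Then $(x,y-k)$ is within $B\rho$ of $\tilde z$.

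A vector $w\in\mathcal N_A$ with $s_w(\tilde z)<\sigma$ must have the form $(a,0)$. Then $s_a(z)<R'\rho$, so $au=0$. Thus $(u,k)$ satisfies (4) at $(\tilde z,B\rho)$, and $(x,y-k)\in K$.

*Case 2: $J=[y_-,y_+]$ has length less than $2\sigma$.* Choose $w_+=(a_+,c_+)$ and $w_-=(a_-,-c_-)$ in $\mathcal N_A$, with $c_\pm>0$, whose slacks vanish at $(z,y_+)$ and $(z,y_-)$ respectively. Put $\tilde z=(z,y_+)$ and $\tilde\rho=2\sigma+nA\rho$. Let $\tilde b$ be a period at $(\tilde z,\tilde\rho)$, and take $b=c_+\tilde b$. Put $k=-a_+u/c_+$ and $\tilde u=(u,k)$. Then $\tilde u\in\tilde b\mathbb Z^{n+1}$ and $w_+\tilde u=0$.

Call $w\in\mathcal N_A$ *close* if $s_w(\tilde z)<AR\tilde\rho$. Both $w_+$ and $w_-$ are close. Let $w=(a,c)$ and $\bar w=(\bar a,-\bar c)$ be close, with $c,\bar c>0$. Then $v=\bar ca+c\bar a$ has $s_v(z)<2A^2R\tilde\rho=R'\rho$, and so

$$\bar c\,(w\tilde u)+c\,(\bar w\tilde u)=vu=0.$$

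Pairing with $w_+$ shows that every close vector with negative last entry is orthogonal to $\tilde u$. Pairing with $w_-$ then gives the same for a positive last entry. For last entry zero it follows directly from (4). Thus $\tilde u$ satisfies (4) at $(\tilde z,\tilde\rho)$.

The slacks of $w_\pm$ at $(x,y-k)$ equal those at $(x+u,y)$, so they are nonnegative. Hence $y_--nA\rho\le y-k\le y_++nA\rho$. The point $(x,y-k)$ is therefore within $\tilde\rho$ of $\tilde z$, and it belongs to $K$. ∎

THEOREM 3. *Suppose that $K\neq\emptyset$ and that all variables of stages $1,\dots,m-1$ are integers. Then, at every node, the intersection $\bigcap_\mu\pi K_\mu$ in (2) equals the intersection over at most $h$ children, where*

$$h\le(N\Delta)^{O(8^dN^2)}\ \text{ if }m=2,\qquad h\le\exp O(8^dN^5\Lambda_3)\ \text{ if }m\ge3.$$

*Discarding all other children leaves $K$ unchanged. In the staircase model, each $\Xi_t$ can be replaced by a subset of at most $h$ points.*

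*Proof.* Fix a node that has children. By Theorem 1 and Lemmas 2 and 4, their pairs have a common local type. Its parameters, and $N$, are bounded by a number $M_0$, where $M_0=O(N\Delta)$ if $m=2$ and $M_0\le\exp O(N^3\Lambda_3)$ if $m\ge3$.

One use of Proposition 2 replaces a bound $M\ge N$ by $6M^5\le M^8$. So the pairs $(\pi K_\mu,\pi P_\mu)$ have a common local type $(A,B,R)$ with parameters at most $M_1=M_0^{8^d}$. Let $n$ be the dimension of the space in which they lie. The sets $\pi K_\mu$ are subsets of $\mathbb Z^n$, and they have a common point because a feasible policy exists.

For $w\in\mathcal N_A$, put

$$\beta_w=\min_\mu\ \Big\lfloor\sup_{p\in\pi P_\mu}wp\Big\rfloor\in\mathbb Z\cup\{+\infty\}.$$

The common point bounds these values from below, so the minimum is attained. Keep one minimizing child for each $w$. These children exclude all points outside

$$S=\{x\in\mathbb Z^n:\ wx\le\beta_w\text{ for all }w\in\mathcal N_A\},$$

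and $S$ lies in every $\pi P_\mu$.

For each $x\in S\setminus\bigcap_\mu\pi K_\mu$, choose a child $\mu(x)$ that excludes $x$, and a period $b$ of its projected pair at $(x,1)$. The *signature* of $x$ consists of $b$, the class of $x$ modulo $b$, and the list of those equations

$$wx=\beta_w-i\qquad(w\in\mathcal N_A,\ i=0,\dots,R-1)$$

that $x$ satisfies.

Suppose that $x'$ has the same signature as $x$. If $s_w(x)<R$ relative to $\pi P_{\mu(x)}$, then $0\le\beta_w-wx<R$, and hence $wx'=wx$. So $u=x'-x$ lies in $b\mathbb Z^n$ and satisfies (4). It follows that $\mu(x)$ excludes $x'$ as well. One further child per signature is therefore enough.

The list of equations is determined by any maximal linearly independent sublist, which has at most $n$ members. The number of children kept is thus at most

$$|\mathcal N_A|+B^{n+1}(R|\mathcal N_A|+1)^n\le M_1^{O(N^2)}.$$

Backward induction in (2) shows that discarding the others changes no remaining $K_\nu$. In the staircase model, all nodes of one level have the same family of sets $\pi K_\mu$, so one choice serves for all of them. ∎

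## 4. Lower bounds.

In §§4.1 and 4.2 we assume $\Delta\ge2$. All variables are integers, and those not mentioned are fixed at zero.

### 4.1. The exponents are exact.

LEMMA 5. *Let $D\ge2$ and $j\ge0$ be integers, and let $c$ be an integer vector with $\|c\|\le D^{j+1}$. There is a homogeneous system in $x$ and $j$ new variables $y$, with integer coefficients bounded by $D$, that is solvable for $y$ exactly when $cx=0$. The solution is unique, and it is integral when $x$ is.*

*Proof.* For $j=0$ there is nothing to do. Otherwise write $c=\sum_{i=0}^jD^ic_i$ with integer vectors $c_i$ of norm at most $D$, and use

$$y_j=c_jx,\qquad y_i=c_ix+Dy_{i+1}\quad(1\le i<j),\qquad 0=c_0x+Dy_1.\qquad∎$$

PROPOSITION 3. *Let $2\le t\le m$, and let $v$ be a variable of a node of level $t-1$. That node can be given finitely many descendants whose only effect on it is to make $v$ a multiple of $Q_t=\ell(\Delta^{E_t})$. In the relaxation they impose no condition on it.*

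*Proof.* Put $D_m=\Delta$ and $D_{s-1}=D_s^{n_s+1}$. At a node of level $s$ we can impose any finite homogeneous system of equations with integer coefficients bounded by $D_s$. For $s=m$ this is allowed by (1). For $s<m$, give the node one child for each equation, and impose at that child the system of Lemma 5 with $D=D_{s+1}$ and $j=n_{s+1}$. This works for the relaxation too.

Now give the node of level $t-1$ one child for each $p=1,\dots,D_t^{n_t}$. One variable $q$ of this child is to satisfy $pq-v=0$. By Lemma 5, its other $n_t-1$ variables turn this equation into a system with coefficients bounded by $D_t$, which we impose. The child then requires exactly that $p$ divide $v$, and in the relaxation it requires nothing. Finally, $D_t^{n_t}=\Delta^{E_t}$. ∎

THEOREM 4. *Let $n_1,\dots,n_m$ be arbitrary.*

*(i) There is a feasible program in which some point of $P$ has distance $Q_2/2$ from $K$, every type of $(K,P)$ has $B\ge Q_2$, and some Graver element has norm at least $Q_2$.*

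*(ii) If $m\ge3$, there is a feasible program whose root has $Q_3-1$ children, none of which can be discarded without changing $K$.*

*Consequently, for fixed $n_1,\dots,n_m$ and $\Delta\to\infty$, the worst-case distance, period and Graver norm are $\exp\Theta(\Delta^{E_2})$. For $m\ge3$, the least $h$ valid in Theorem 3 is $\exp\Theta(\Delta^{E_3})$.*

*Proof.* (i) Apply Proposition 3 to one variable of the root. Along that coordinate, $P=\mathbb R$ and $K=Q_2\mathbb Z$. This gives the first two claims. The constraints are homogeneous equations, and every feasible policy is a sum of Graver elements. So some Graver element has a nonzero multiple of $Q_2$ in this coordinate.

(ii) Write $Q=Q_3$. The root has a variable $x$ with $0\le x\le Q-1$, and one child for each $\xi$ in a set $\Xi\subset\{0,\dots,Q-1\}$. This child has a variable $v$ with

$$\xi+1\le x-v\le\xi+Q-1, \tag{5}$$

and Proposition 3 makes $v$ a multiple of $Q$. Such a $v$ exists exactly when $x\ne\xi$. Hence $K=\{0,\dots,Q-1\}\setminus\Xi$. Take $\Xi=\{1,\dots,Q-1\}$.

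The last assertions follow from $Q_t\ge2^{\Delta^{E_t}-1}$ and the upper bounds of §§2 and 3. ∎

These examples have different matrices at different nodes, dependent stages, and constraints that reach back over several stages. We show next that the triple exponential needs none of these features.

### 4.2. Fixed matrices and independent stages.

The difficulty is to let a right-hand side choose a coefficient. We do this by letting it choose an edge of a polygon. For positive integers $D$ and $L$, put

$$S(D,L)=\{(x,y)\in\mathbb Z^2:\ y\ge px-Lp^2\ \text{ for }p=0,\dots,D\}.$$

LEMMA 6. *Let $u,v,p$ be integers with $0\le p\le D$, and put*

$$z^\pm=(2Lp,\ Lp^2)\pm(u,v). \tag{6}$$

*If $z^+$ and $z^-$ lie in $S(D,L)$, then $v=pu$. The converse holds when $|u|\le L$.*

*Proof.* At $z^\pm$, the inequality with index $q$ reads $L(p-q)^2\pm(v-qu)\ge0$. Taking $q=p$ gives $v=pu$. Conversely, if $v=pu$, the left side is $L(p-q)^2\pm(p-q)u$, which is nonnegative when $|u|\le L$. ∎

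In (6), the number $p$ enters only through the constant terms.

Consider the final stages of a staircase program, and suppose that they read one point of $\mathbb Z^2$ from the preceding decision. They *accept* the point if it has a feasible continuation.

DEFINITION. The matrices of these stages form a *$D$-test* if, for every $L$ and every finite $F\subset S(D,L)$, there are finite sets of integral outcomes for which the accepted set contains $F$ and lies in $S(D,L)$.

One test can check several points $z_1,\dots,z_r$ of a decision. Insert before it a *selection stage*, with a variable $z\in\mathbb Z^2$ and constraints $\|z-z_i\|\le\eta_i$ for $i=1,\dots,r$. This stage has $r$ outcomes. In the $i$th, $\eta_i=0$ and the other entries of $\eta$ equal an integer $M$. The test reads $z$, so it must accept every $z_i$. If $M$ is at least the diameter of $\{z_1,\dots,z_r\}$, nothing more is required. This reuse of one subformula through a universal quantifier is familiar from Fischer and Rabin [8].

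PROPOSITION 4. *For $k\ge2$ and $j\ge0$ there is a $\Delta^{k^j}$-test with $2j+1$ stages, at most $10k$ variables per stage, and entries bounded by $\Delta$.*

*Proof.* For $j=0$, one stage states the inequalities of $S(\Delta,L)$. We now build a $D^k$-test by placing two stages before a $D$-test. Let $L$ and a finite set $F\subset S(D^k,L)$ be given, and let $(x,y)$ be the point read.

The first new stage has one outcome for each $p=0,\dots,D^k$. Write $p=\sum_{i<k}p_iD^i$ with $0\le p_i\le D$. The stage has variables $u_i,v_i$ for $0\le i<k$, with constraints

$$u_0=x,\qquad y\ge\sum_iv_i-Lp^2.$$

We wish to impose the $2k-1$ relations $u_{i+1}=Du_i$ and $v_i=p_iu_i$. For each of them, the stage has two further points defined by the equations (6), with a parameter $L'$ in place of $L$. There are $2k+4(2k-1)\le10k$ variables in all. The matrices have entries $0,\pm1$ and do not depend on $p$.

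The second new stage selects one of these points and passes it to the $D$-test, which is run with parameter $L'$.

If $(x,y)$ is accepted, Lemma 6 gives all the desired relations. Then $y\ge px-Lp^2$ for every $p$, so $(x,y)\in S(D^k,L)$.

For points of $F$, use $u_i=D^ix$ and $v_i=p_iu_i$. Choose $L'$ at least as large as every $|u_i|$ that arises. By Lemma 6, the resulting points (6) form a finite set $F'\subset S(D,L')$. Take $M$ at least the diameter of $F'$, and choose the outcomes of the $D$-test for $L'$ and $F'$. Then all of $F$ is accepted. ∎

THEOREM 5. *Let $k\ge2$, $j\ge0$ and $Q=\ell(\Delta^{k^j})$. There is a staircase program with $2j+5$ stages, at most $10k$ integer variables per stage, entries bounded by $\Delta$, and finite sets of outcomes, which has the following property. By changing $\Xi_2$ alone, $K$ can be made any proper subset of $\{0,\dots,Q-1\}$, while $P=[0,Q-1]$.*

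*In particular, a feasible staircase program of this size can need $Q-1$ outcomes in one stage and have a point of $P$ at distance $Q-1$ from $K$.*

*Proof.* Put $D=\Delta^{k^j}$. The stages are as follows.

- Stage 1 chooses $x$ with $0\le x\le Q-1$.
- Stage 2 chooses $v$ subject to (5), where $\xi$ ranges over a nonempty set $\Xi\subset\{0,\dots,Q-1\}$.
- Stage 3 has outcomes $p=1,\dots,D$. It chooses $u,z^+,z^-$ subject to (6), with $L=Q$.
- Stage 4 selects $z^+$ or $z^-$, and the $D$-test of Proposition 4 follows.

Let $F$ consist of the points (6) with $v\in\{0,-Q\}$, $1\le p\le D$ and $u=v/p$. Choose $M$ and the outcomes of the test for this $F$.

By Lemma 6, a value of $v$ has a feasible continuation only if every $p\le D$ divides it, that is, only if $Q$ divides it. The values $0$ and $-Q$ do have one. Now (5) holds with $v=0$ when $x>\xi$, with $v=-Q$ when $x<\xi$, and with no multiple of $Q$ when $x=\xi$. Hence $K=\{0,\dots,Q-1\}\setminus\Xi$.

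In the relaxation, every $v\in[-Q,0]$ has a continuation, by convexity. For every real $x\in[0,Q-1]$ and every $\xi\in\Xi$, some such $v$ satisfies (5). Thus $P=[0,Q-1]$.

For the last statement take $\Xi=\{1,\dots,Q-1\}$. ∎

COROLLARY 3. *Consider feasible pure integer staircase programs with $m$ stages, at most $d$ variables in every stage, and entries bounded by $\Delta\ge2$. For $d$ and $m$ larger than an absolute constant, the worst-case distance from a point of $P$ to $K$, and the worst-case number of outcomes needed in a stage, are both*

$$2^{\Delta^{d^{\Theta(m)}}}.$$

*Proof.* The upper bounds are Theorems 2 and 3. For the lower bounds take $k=\lfloor d/10\rfloor$ and $j=\lfloor(m-5)/2\rfloor$ in Theorem 5, adding an idle last stage if necessary. ∎

For the staircase model we have not determined the constant in $\Theta(m)$.

### 4.3. One continuous variable.

Theorems 1 and 2 allow continuous variables at every stage. An elementary example shows that Theorem 3 cannot do so.

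PROPOSITION 5. *Every closed set $F\subset[0,1]$ containing $0$ and $1$ is the solution set of a two-stage staircase program with one continuous first-stage variable, one binary recourse variable, and $\Delta=1$.*

*Proof.* Take $0\le x\le1$, $y\in\{0,1\}$ and $\xi_2-1\le x-y\le\xi_1$. For $0\le\xi_1\le\xi_2\le1$, a recourse exists exactly when $x$ is outside the open interval from $\xi_1$ to $\xi_2$. Let $\Xi_2$ consist of $(0,0)$ and the pairs of endpoints of the components of $[0,1]\setminus F$. ∎

When $F$ is the Cantor set, no finite set of outcomes determines $K$, and $K$ is not even a countable union of polyhedra.
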